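# THE COST OF AVOIDING SQUARE ROOTS IN EXACT UPDATES OF CONJUGATE DIRECTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a constraint becomes active, the method of Best and Ritter restores the conjugacy of $r$ directions by a correction of rank one, at the cost of one square root. It is shown that an exact update using only rational operations, comparisons and odd roots needs rank $\lfloor r/2\rfloor$ for almost all real data, even if the directions may be rescaled. As a linear circuit of depth $d\ge2$ it needs order $r\alpha_d(r)$ edges, against $3r-2$ with the square root. Here $\alpha_2=\log^*,\alpha_3,\ldots$ is the inverse Ackermann hierarchy. The first bound is attained, and the second is attained up to an absolute constant. If $m$ constraints are added and the lengths of the directions are part of the data, then $m$ square roots give rank $m$, while $m-1$ square roots force rank at least $(r-m)/2$.

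AMS(MOS) Subject Classification - 90C20, 65F25, 68Q17, 11E25

Key Words: Quadratic programming, conjugate directions, square roots, matrix rigidity, lower bounds.

## 1. Introduction

The quadratic programming algorithm of Best and Ritter [2] maintains conjugate directions spanning the null space of the active constraints. Its central device, Lemma 1 of [2], transfers these directions to a hyperplane by subtracting a multiple of one common vector from each. This vector is found by solving a quadratic equation, the only irrational operation in the algorithm. We determine what is lost if that operation is not allowed.

The update of [2] is a Householder reflection [13] in the metric of the Hessian. The same construction gives a formula of rank $m$ for $m$ constraints [7] and is used in current active set codes [17]. For plane rotations it has long been known that square roots can be removed by rescaling [10, 11]. We show that this is impossible for updates of low rank. In exact arithmetic and for almost all data, the best rank without a square root is $\lfloor r/2\rfloor$. Moreover, each added constraint needs its own square root when the lengths of the directions are part of the data.

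A large rank does not exclude other cheap formulas. We therefore also consider arbitrary linear circuits, in which new vectors are formed as linear combinations of earlier ones in $d$ parallel rounds. For $d=1$, Cheon and Shader [5] showed that order $r\log r$ terms are needed, with or without square roots. For $d\geq 2$ one square root gives linear size. We prove that without it the optimal size is of order $r\alpha_d(r)$, so that no fixed depth gives linear size. We know of no earlier lower bound on rank or circuit size that separates updates with and without square roots.

The algebraic tools are theorems of Cassels [3] and Springer and a valuation argument of a standard kind. They are used to show that *every* update computed with too few square roots is rigid in the sense of Valiant [19]. (That the rigidity of a *fixed* matrix can depend on the field was shown in [1].) The induction imitates the proof of the sunflower lemma [9]. The passage from rigidity to circuit size adapts the degree counting of [6, 15, 16]. The matching circuits combine a weighted Haar basis with a block recursion like that used for prefix sums in [4].

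## 2. General description of the problem

Let $C$ be a symmetric $(n,n)$-matrix and let $p_1,\ldots,p_r\in E^n$ satisfy

$$p_i'Cp_k=0\quad(i\ne k),\qquad p_i'Cp_i=\gamma_i=\theta_i^{-1}>0 .$$

Let $a_1,\ldots,a_m$, $1\le m<r$, be the gradients of the new constraints, and assume that the $(r,m)$-matrix $B=(p_i'a_k)$ has rank $m$. We call $(\gamma,B)$ the *data*. If $n=r$, $C$ is diagonal and the $p_i$ are the unit vectors, there is no other information.

We identify $\sum x_ip_i$ with $x\in E^r$ and set

$$\langle x,y\rangle=\sum_i\gamma_ix_iy_i,\qquad |x|^2=\langle x,x\rangle,\qquad T=\{x\mid B'x=0\}.$$

An *update* is a matrix $Q=(q_1,\ldots,q_{r-m})$ whose columns form a conjugate basis of $T$. We write $\delta_j=|q_j|^2$. Its cost is measured in two ways.

A *representation of rank $k$* has the form

$$q_j=\lambda_jp_{i_j}+w_j,\qquad j=1,\ldots,r-m, \tag{2.1}$$

where the indices $i_j$ are distinct, the $\lambda_j$ are arbitrary numbers, and the $w_j$ span a space of dimension $k$.

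A *circuit* is an acyclic directed graph with weighted edges. Its nodes without predecessors, the inputs, carry $p_1,\ldots,p_r$. Every other node carries the weighted sum of the vectors at its predecessors, and certain nodes, the outputs, carry $q_1,\ldots,q_{r-m}$. The *size* is the number of edges and the *depth* is the length of a longest path.

For $m=1$ we write $B=(\beta_1,\ldots,\beta_r)'$ and set

$$u=\sum_i\theta_i\beta_ip_i,\qquad \omega=|u|^2=\sum_i\theta_i\beta_i^2 .$$

Then $T$ is the orthogonal complement of $u$. The update of [2] can be written as

$$q_i=p_i-\beta_i\,\frac{u+\sigma p_\ell}{\omega+\sigma\beta_\ell}\quad(i\ne\ell),\qquad \sigma^2=\theta_\ell\,\omega,\quad\sigma\beta_\ell\ge0 . \tag{2.2}$$

It has rank one and a circuit of depth 2 and size $3r-2$. Applying it $m$ times gives rank at most $m$ with $m$ square roots.

A *procedure* is a program in exact real arithmetic that, for all data, stops with a representation (2.1) or with a circuit. It may contain finitely many real constants. It may use the four rational operations, comparisons, real roots of odd order, and square roots. Only the number of square roots will be restricted.

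Let $F$ be a countable subfield of the reals containing the constants. We call the data *generic* in either of the following cases.

(A) The $\gamma_i$ and the entries of $B$ are algebraically independent over $F$.

(B) $m=1$, all $\sqrt{\gamma_i}$ belong to $F$, and the $\beta_i$ are algebraically independent over $F$.

Almost all data satisfy (A). For any fixed $\gamma$ we can enlarge $F$ so that almost all $\beta$ satisfy (B). In both cases set $K=F(\gamma,B)$.

Adjoining a real root of odd prime order $\pi$ to a real field gives an extension of degree $1$ or $\pi$. Indeed, $x^\pi-c$ is either irreducible or has a zero in the field, and it has only one real zero. Hence, if at most $m-1$ square roots are extracted, all computed numbers lie in a real field $L\supset K$ such that

$$[L:K]\ \text{ is finite and not divisible by }2^m. \tag{2.3}$$

We shall use the following published results.

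* (Cassels [3]; [14, Ch. IX].) If $F$ is a real field and $\xi_1,\ldots,\xi_r$ are algebraically independent over $F$, then $\xi_1^2+\cdots+\xi_r^2$ is not a sum of $r-1$ squares in $F(\xi_1,\ldots,\xi_r)$.
* (Springer [14, Ch. VII].) If a quadratic form over $K$ has a nontrivial zero in an extension of odd degree, it has one in $K$.
* ([8, §20].) If a valuation of $K$ has residue characteristic zero and $L/K$ is finite, then $[L:K]=\sum e_if_i$. The sum runs over the extensions of the valuation to $L$, with ramification indices $e_i$ and residue degrees $f_i$.

We also note that two distinct vectors $x,y$ of equal length are interchanged by the reflection along $x-y$. Its entries are rational in $x$, $y$ and $\gamma$.

The update (2.2) preserves the lengths of the directions. The following lemma shows that with too few square roots not even $m$ of the old lengths can occur at conjugate vectors of $T$.

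**Lemma 1.**

Let the data be generic and let $L$ satisfy (2.3). Let $J\subset\{1,\ldots,r\}$, and let $v_i\in T\cap L^r$, $i\in J$, be conjugate vectors with $|v_i|^2=\gamma_i$. Then $|J|<m$.

**Proof.**

Otherwise we may assume that $J=\{1,\ldots,m\}$.

In case (B), reflect $v_1$ into $p_1$. The image of $u$ lies in $L^r$ and has first coordinate zero. Thus $\omega$ is a sum of $r-1$ squares in $L$. Since $[L:K]$ is odd, the form $y_1^2+\cdots+y_{r-1}^2-\omega y_r^2$ has a nontrivial zero in $K$, and $y_r\neq0$ because $K$ is real. With $\xi_i=\beta_i/\sqrt{\gamma_i}$ this contradicts the theorem of Cassels.

In case (A), let $B_1$ consist of the first $m$ rows of $B$ and $B_2$ of the others. With $Y=-(B_1')^{-1}B_2'$, the subspace $T$ is given by

$$x_i=\sum_{k>m}Y_{ik}x_k,\qquad i=1,\ldots,m. \tag{2.4}$$

The entries of $Y$, $B_1$ and $\gamma$ generate $K$ over $F$. Their number $N$ equals the transcendence degree, so they are algebraically independent. List them with the entries of $Y$ first, and assign to each nonzero polynomial in them its lexicographically smallest exponent vector. This defines a valuation $\nu$ of $K$ with value group $\mathbb Z^N$ and residue field $F$, and

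$$\nu(\gamma_iY_{ik}^2)>\nu(\gamma_k),\qquad i\le m<k. \tag{2.5}$$

By (2.3) and the formula $[L:K]=\sum e_if_i$, we can extend $\nu$ to $L$ so that its value group $\Gamma$ has index $[\Gamma:\mathbb Z^N]$ not divisible by $2^m$. The kernel of the map $\mathbb Z^N/2\mathbb Z^N\to\Gamma/2\Gamma$ is $(\mathbb Z^N\cap2\Gamma)/2\mathbb Z^N$. Division by 2 embeds it in $\Gamma/\mathbb Z^N$, so its dimension over the field with two elements is at most $m-1$. Consequently there is a set $R$ of $r-m+1$ indices such that the values $\nu(\gamma_i)$, $i\in R$, are distinct modulo $2\Gamma$.

For $z\in L^m$ set

$$x=\sum_{i\le m}z_iv_i,\qquad y=(z_1,\ldots,z_m,x_{m+1},\ldots,x_r).$$

The requirement $y_i=0$ for $i\notin R$ consists of $m-1$ homogeneous linear equations, so it is met by some $z\ne0$. From $|x|^2=\sum\gamma_iz_i^2$ and (2.4) we obtain

$$\sum_{i\le m}\gamma_iy_i^2-\sum_{k>m}\gamma_ky_k^2=\sum_{i\le m}\gamma_i\Big(\sum_{k>m}Y_{ik}y_k\Big)^2 .$$

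The nonzero terms on the left have distinct values. Hence the left side is nonzero and has the value $\mu=\min_i\nu(\gamma_iy_i^2)$. By (2.5), every nonzero term on the right has a value greater than $\mu$. This is a contradiction. ∎

To state the bounds on size, define for integers $d\ge1$, $y\ge0$

$$A_1(y)=2^y,\qquad A_{d+1}(0)=1,\qquad A_{d+1}(y+1)=A_d(A_{d+1}(y)),$$

$$\alpha_d(x)=\min\{y\mid A_d(y)\ge x\},\qquad \alpha(x)=\min\{d\mid A_d(d)\ge x\}.$$

Induction gives $A_d(1)=2$, $A_d(2)=4$ and

$$A_d(y+1)\ge2A_d(y),\qquad A_{d+1}(y)\ge A_d(y)\ge2^y. \tag{2.6}$$

## 3. Detailed statement of the update procedures

We describe two procedures for $m=1$ that use rational operations and comparisons only. Every $p_i$ with $\beta_i=0$ is kept as a new direction, which costs one edge and no rank. We may therefore assume that all $\beta_i\ne0$.

**Procedure I** (small rank).

*Step 1.* Set $f=\lfloor(r-1)/2\rfloor$ and

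$$v_j=\beta_{2j}p_{2j-1}-\beta_{2j-1}p_{2j},\qquad j=1,\ldots,f.$$

Complete these vectors to a conjugate basis of $T$ by vectors $z_1,\ldots,z_{r-1-f}$, using the Gram-Schmidt process without normalization.

*Step 2.* For $j=1,\ldots,f$ set $\rho_j=|v_j|^2/|z_j|^2$ and

$$q_{2j-1}=v_j+z_j,\qquad \lambda_{2j-1}=(1+\rho_j)\beta_{2j}/\rho_j,$$

$$q_{2j}=v_j-\rho_jz_j,\qquad \lambda_{2j}=-(1+\rho_j)\beta_{2j-1}.$$

If $r$ is even, set $q_{r-1}=z_{f+1}$ and $\lambda_{r-1}=1$. Set $w_j=q_j-\lambda_jp_j$ for all $j$.

For the second procedure we associate with a set $I$ of indices

$$u_I=\sum_{i\in I}\theta_i\beta_ip_i,\qquad\omega_I=\sum_{i\in I}\theta_i\beta_i^2 .$$

**Procedure II$(d,h)$** (small size), for $d\ge1$, $h\ge0$ and $r\le16A_d(h)$.

*Step 1.* If $d>1$ and $h>0$, go to Step 2. Otherwise halve the index set repeatedly until single indices remain. Whenever a set is split into $I$ and $J$, form the output $\omega_Ju_I-\omega_Iu_J$ directly from the $p_i$. Stop.

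*Step 2.* Set $y=A_d(h-1)$ and $b=16y$. If $r\le b$, apply II$(d,h-1)$ and stop. Otherwise divide the indices into $g=\lceil r/b\rceil$ blocks of at most $b$ elements and go to Step 3.

*Step 3.* Apply II$(d,h-1)$ to each block. Form the vector $u_I$ for each block $I$, and apply II$(d-1,y)$ to these $g$ vectors.

**Lemma 2.**

i) Procedure I gives an update of rank at most $\lfloor r/2\rfloor$.

ii) Procedure II$(d,h)$ gives a circuit of depth at most $d$ and size at most $(2h+4)r$.

iii) For every $m<r$ and $d\ge2$, there are procedures with $m-1$ square roots that give rank at most $(r+m-1)/2$, and depth at most $d$ with size at most $2r(m+\alpha_d(r)+1)$, respectively.

**Proof.**

i) The vectors $q_{2j-1},q_{2j}$ form a conjugate basis of $\operatorname{span}\{v_j,z_j\}$. Furthermore,

$$\rho_jq_{2j-1}+q_{2j}=(1+\rho_j)v_j=\rho_j\lambda_{2j-1}p_{2j-1}+\lambda_{2j}p_{2j}.$$

Thus $\rho_jw_{2j-1}+w_{2j}=0$, and the rank is at most $r-1-f=\lfloor r/2\rfloor$.

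ii) A vector of $T$ supported in $I$ is conjugate to $u_I$ and to all vectors supported outside $I$. The vectors $u_I$ of disjoint blocks are conjugate, and $|u_I|^2=B'u_I=\omega_I>0$. Hence updates of the blocks together with an update of the vectors $u_I$ form an update of $p_1,\ldots,p_r$. This justifies Step 3 and, with two blocks at a time, Step 1.

In Step 1 we have $r\le2^{h+4}$, so the size is at most $(h+4)r$. For the other steps we use induction on $(d,h)$ in lexicographic order. The last call in Step 3 is admissible because $g\le r\le16A_{d-1}(y)$, and it ends at depth at most $1+(d-1)$. Since $g\le2r/b$, the total size is at most

$$(2h+2)r+r+(2y+4)\frac{r}{8y}\le(2h+4)r .$$

iii) Apply (2.2) for the first $m-1$ constraints. This gives $r-m+1$ conjugate vectors $\tilde p_i=p_i+\tilde w_i$, with all $\tilde w_i$ in a space $V$ of dimension at most $m-1$. Procedure I applied to the $\tilde p_i$ and the last constraint yields total rank at most $m-1+(r-m+1)/2$.

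Alternatively, construct the circuit II$(d,\alpha_d(r))$ for the $\tilde p_i$, but give it the inputs $p_i$. Each output is then wrong by an element of $V$. Add at most $m-1$ nodes which form a basis of $V$ from the inputs, and connect them to the outputs so as to correct these errors. This takes at most $2(m-1)r$ edges. The outputs have no successors, so the depth remains at most $d$. ∎

## 4. Optimality properties

In Lemmas 3 to 5 the data are generic, $L$ satisfies (2.3), and $Q$ is an update with entries in $L$.

**Lemma 3.**

Every representation (2.1) with coefficients in $L$ has rank $k\ge(r-m)/2$.

**Proof.**

Set $\varepsilon_j=\delta_j-\lambda_j^2\gamma_{i_j}$ and

$$Z=\{j\mid\varepsilon_j=0\},\qquad H=\Big\{x\in E^{r-m}\ \Big|\ \sum x_jw_j=0\Big\}.$$

For $x\in H$ we have $\sum x_jq_j=\sum x_j\lambda_jp_{i_j}$. Comparing lengths gives $\sum\varepsilon_jx_j^2=0$.

Let $H_Z$ consist of the vectors of $H$ supported in $Z$, and project $H$ onto the coordinates outside $Z$. The kernel is $H_Z$. On the image a nondegenerate quadratic form in $r-m-|Z|$ variables vanishes identically, so the image has at most half that dimension. Therefore

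$$r-m-k=\dim H\le\dim H_Z+\tfrac12(r-m-|Z|). \tag{4.1}$$

For $j\in Z$ we have $\lambda_j\neq0$ and $|q_j/\lambda_j|^2=\gamma_{i_j}$. Hence $|Z|<m$ by Lemma 1. Any $m$ rows of $B$ are linearly independent, so no nonzero vector of $T$ has fewer than $m+1$ nonzero coordinates. Thus $x\in H_Z$ implies $\sum x_jq_j=0$, that is, $H_Z=\{0\}$. The assertion follows from (4.1). ∎

The next lemma replaces the diagonal part of (2.1) by an arbitrary sparse matrix. We denote by $Q_I$ the matrix formed by the rows of $Q$ with indices in $I$.

**Lemma 4.**

Let $Q_I=S+M$, where $S$ and $M$ have entries in $L$, each row of $S$ has at most $s$ nonzero entries, and $\operatorname{rank}M\le k$. Then

$$|I|\le1\cdot3\cdot5\cdots(2s+1)\,(k+m).$$

**Proof.**

We use induction on $s$. If $s=0$, then $r-m=\operatorname{rank}Q\le k+r-|I|$, as required.

Let $s\ge1$. Set $\Delta=\operatorname{diag}(\delta_j)$ and $\Theta=\operatorname{diag}(\theta_i)$, and let $\Theta_I=\operatorname{diag}(\theta_i)_{i\in I}$. The matrix $Q\Delta^{-1}Q'\Theta^{-1}$ is the orthogonal projector onto $T$, so $\Theta-Q\Delta^{-1}Q'$ has rank $m$. Hence

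$$P=\Theta_I-S\Delta^{-1}S'=(\Theta_I-Q_I\Delta^{-1}Q_I')+M\Delta^{-1}Q_I'+S\Delta^{-1}M'$$

has rank at most $m+2k$.

Choose a maximal set $J\subset I$ such that the corresponding rows of $S$ have pairwise disjoint supports. The principal submatrix of $P$ belonging to $J$ is diagonal. The vectors

$$v_i=\gamma_i\sum_j\frac{S_{ij}}{\delta_j}\,q_j\in T\cap L^r,\qquad i\in J,$$

are conjugate and satisfy $|v_i|^2=\gamma_i-\gamma_i^2P_{ii}$. By Lemma 1, fewer than $m$ of the numbers $P_{ii}$, $i\in J$, vanish. It follows that $|J|\le2(k+m)$.

The union $U$ of the supports of these rows has at most $2s(k+m)$ elements. By maximality it meets the support of every nonzero row of $S$. Transfer the columns with indices in $U$ from $S$ to $M$. Then $s$ may be replaced by $s-1$ and $k+m$ by $(2s+1)(k+m)$, and the induction hypothesis gives the result. ∎

**Lemma 5.**

Let $d\ge2$ and let $c$ be a positive integer. If $Q$ has a circuit with weights in $L$, depth at most $d$ and size at most $cr$, then

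$$r\le m\,A_d(5c+64).$$

**Proof.**

The *level* of a node is the length of a longest path ending there. Let $I$ be a set of inputs and $X$ a set of other nodes. We call the pair $(I,X)$ *$(j,t)$-reduced* if each node of level at most $j$ is reached from at most $t$ inputs of $I$ by paths that contain no node of $X$.

a) Let $(I,X)$ be $(j,t')$-reduced and let $1\le\tau_0<\cdots<\tau_N$. We claim that for some $\kappa<N$ there is a $(j+1,t'\tau_\kappa)$-reduced pair $(I^*,X^*)$ with

$$|I^*|\ge|I|-\frac{t'cr}{N},\qquad|X^*|\le|X|+\frac{cr}{\tau_{\kappa+1}}. \tag{4.2}$$

For some $\kappa$, the nodes of level $j+1$ with in-degree in $(\tau_\kappa,\tau_{\kappa+1}]$ have at most $cr/N$ incoming edges altogether. Delete from $I$ the inputs that reach these nodes by paths avoiding $X$. There are at most $t'cr/N$ of them. Add to $X$ the nodes of level $j+1$ with in-degree greater than $\tau_{\kappa+1}$. Any node of level $j+1$ that is still reached has at most $\tau_\kappa$ predecessors, which proves the claim.

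b) Set $t_0=\max\{c,64\}$. For $e=1,\ldots,d-1$ we prove the following statement.

$(*_e)$ If $t\ge t_0$ is an integer, $(I,X)$ is $(d-e,t)$-reduced and $|I|\ge(\frac14+\frac1t)r$, then $r\le A_e(t^4)(|X|+m)$.

Let $e=1$. The entry $Q_{ij}$ is the sum, over all paths from input $i$ to output $j$, of the products of the weights. Write $Q_I=S+M$, where $S$ collects the paths avoiding $X$. Splitting every other path at its first node in $X$ shows that $\operatorname{rank}M\le|X|$.

By paths avoiding $X$, an output of in-degree $\eta$ is reached from at most $t\max\{1,\eta\}$ inputs of $I$. Hence $S$ has at most $t(1+c)r\le2t^2r$ nonzero entries. At most $r/8$ of its rows have more than $s=16t^2$ nonzero entries, so Lemma 4 applies to at least $r/8$ rows. Since $2s+1\le2^t$, we obtain

$$r\le8(2s+1)^s(|X|+m)\le2^{3+16t^3}(|X|+m)\le A_1(t^4)(|X|+m).$$

c) Assume $(*_e)$. Let $t\ge t_0$ and $N\ge 1$ be integers, and let $(I,X)$ be $(d-e-1,t')$-reduced, where $t'\le t$ and

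$$|I|-\frac{t'cr}{N}\ge\Big(\frac14+\frac1{t^2}\Big)r. \tag{4.3}$$

We show that

$$r\le A_{e+1}(t+2N)\,(|X|+m). \tag{4.4}$$

Set $\tau_0=t$ and $\tau_{\kappa+1}=A_e(A_e(\tau_\kappa))$. Then $\tau_\kappa\le A_{e+1}(t+2\kappa)$. For $\tau\ge t_0$ we have $2c\le2^\tau$ and $\tau^8+\tau\le2^\tau$. Thus (2.6) gives

$$2c\,A_e(\tau_\kappa^8)\le A_e(\tau_\kappa^8+\tau_\kappa)\le\tau_{\kappa+1}. \tag{4.5}$$

The pair supplied by a) is $(d-e,\tau_\kappa^2)$-reduced. By (4.3) it satisfies the hypothesis of $(*_e)$ with $\tau_\kappa^2$ in place of $t$. Using (4.2) and (4.5) we find

$$r\le A_e(\tau_\kappa^8)\Big(|X|+m+\frac{cr}{\tau_{\kappa+1}}\Big)\le A_e(\tau_\kappa^8)(|X|+m)+\frac r2 .$$

Hence $r\le\tau_{\kappa+1}(|X|+m)\le\tau_N(|X|+m)$, which implies (4.4).

d) Under the hypothesis of $(*_{e+1})$, inequality (4.3) holds with $t'=t$ and $N=2t^3$. Since $t+4t^3\le t^4$, (4.4) proves $(*_{e+1})$ and completes the induction.

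Finally, let $I$ contain all inputs and let $X$ be empty. This pair is $(0,1)$-reduced. Apply c) with $e=d-1$, $t'=1$, $t=t_0$ and $N=2c$. We obtain $r\le mA_d(t_0+4c)\le mA_d(5c+64)$. ∎

**Theorem 1.**

Let $1\le m<r$ and $d\ge2$, and consider procedures that extract at most $m-1$ square roots.

i) For almost all data, the representation computed by such a procedure has rank at least $(r-m)/2$. Rank at most $(r+m-1)/2$ can be achieved for all data. For $m=1$ the optimal rank is exactly $\lfloor r/2\rfloor$.

ii) For almost all data, a circuit of depth at most $d$ computed by such a procedure has size

$$W\ge\max\Big\{m(r-m),\ \frac r5\big(\alpha_d(r/m)-69\big)\Big\}.$$

For $r\ge2m$ the optimal size lies between $\frac1{147}\,r(m+\alpha_d(r))$ and $3r(m+\alpha_d(r))$.

iii) For $m=1$ these lower bounds hold for every fixed $\gamma$ and almost all $\beta$. In this case size $10r$ can be achieved with depth $\alpha(r)+2$. On the other hand, if $c$ is a positive integer and $\alpha(r)>5c+64$, then size $cr$ requires depth at least $\alpha(r)$ for almost all $\beta$.

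**Proof.**

For generic data all computed numbers lie in a field $L$ satisfying (2.3). Part i) therefore follows from Lemmas 2 and 3.

ii) The $m(r-m)$ entries of $Y$ in (2.4) are algebraically independent. They are rational functions of the entries of $Q$, and hence of the $W$ weights. Thus $W\ge m(r-m)$.

Lemma 5 with $c=\lceil W/r\rceil$ gives $\alpha_d(r/m)\le5W/r+69$, which is the second bound.

By (2.6), $\alpha_d(r)\le\alpha_d(r/m)+m$. If $r\ge2m$, then $mr\le2W$, and so

$$r(m+\alpha_d(r))\le5W+71mr\le147W .$$

The upper bound follows from Lemma 2 iii), since $m+\alpha_d(r)\ge2$.

iii) The first statement is case (B). For the second, note that $A_{j+1}(3)=A_j(4)>A_j(3)$, whence $A_{j+1}(3)\ge j$. With $j=\alpha(r)$ we obtain

$$A_{j+2}(3)=A_{j+1}(4)=A_j(A_{j+1}(3))\ge A_j(j)\ge r .$$

Thus Procedure II$(j+2,3)$ applies and has size at most $10r$.

Finally, suppose that size $cr$ is achieved with depth $D$, and set $e=\max\{D,5c+64\}$. Lemma 5 and (2.6) give $r\le A_e(e)$, so $\alpha(r)\le e$. If $\alpha(r)>5c+64$, this means $D\ge\alpha(r)$. ∎

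## 5. Rational data

For rational data a rational update of small rank always exists. However, it cannot be found by a rational formula.

**Theorem 2.**

Let $m=1$.

i) For all rational data there is an update with a rational representation of rank at most 3.

ii) For every $r\ge6$ there are rational data for which no update has a rational representation of rank at most 2.

iii) Suppose a program uses only rational operations and comparisons, and computes a representation of rank at most $k$ for all rational data in a number of steps bounded in terms of $r$. Then $k\ge\lfloor r/2\rfloor$.

**Proof.**

i) By Procedure I we may assume $r\ge8$. By Meyer's theorem, an indefinite rational quadratic form in five variables has a nontrivial rational zero [18, Ch. IV]. Hence there is a rational vector $y$, supported in the last four coordinates, with $|y|^2=\omega$.

Apply Procedure I to these four coordinates and the constraint $\langle y,x\rangle=0$. Together with $p_1,\ldots,p_{r-4}$ this gives a conjugate basis of the orthogonal complement of $y$, with a representation of rank at most 2. The reflection taking $y$ to $u$ maps it to an update and increases the rank by at most one.

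ii) Let all $\gamma_i=1$ and $\beta=(1,1,1,2,4,\ldots,4)'$, so that $\omega\equiv7\pmod8$. Suppose there is a rational representation with $k\le2$. The derivation of (4.1) did not use genericity.

If $Z$ is empty, (4.1) gives $k\ge(r-1)/2>2$. Otherwise $\dim H_Z\le|Z|-1$, because no $p_i$ lies in $T$ and hence no $w_j$ vanishes. Then (4.1) gives $|Z|\ge r-3$, so $T$ contains $r-3$ rational orthonormal vectors.

Successive rational reflections map these vectors to $p_1,\ldots,p_{r-3}$. They map $u$ to a vector supported in the last three coordinates. Thus $x_1^2+x_2^2+x_3^2=\omega x_4^2$ for some integers without common factor. This implies $x_1^2+\cdots+x_4^2\equiv0\pmod8$, which forces all four integers to be even, a contradiction.

iii) Let all $\gamma_i=1$, choose $\beta$ as in case (B), and follow the program for the given number of steps. Every quantity tested or used as a divisor is a rational function over $F$. It either vanishes identically or is nonzero at $\beta$. Hence all data near $\beta$, including rational data, follow the same steps, and the program stops at $\beta$ also.

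The polynomial equations expressing $q_j\in T$, conjugacy and rank at most $k$ hold at the rational points near $\beta$, and therefore identically. No $q_j$ vanishes identically, so none vanishes at $\beta$. Lemma 3 now applies with $L=K$. ∎

**Remark.**

The lower bounds concern exact conjugacy. They do not prevent replacing the square root in (2.2) by a rational approximation. The factor $\alpha_d(r)$ grows too slowly to affect computations of practical size, whereas the rank bound already excludes a rational formula of rank one for $r=4$. For $m>1$ the proof treats the numbers $\gamma_i$ as data, as they are in [2], and no claim is made for directions normalized in advance.

## References

1. L. Babai, B. Kivva, Matrix rigidity depends on the target field, Proc. 36th Computational Complexity Conference, 2021.
2. M. J. Best, K. Ritter, An effective algorithm for quadratic minimization problems, MRC Technical Summary Report 1691, University of Wisconsin, Madison, 1976.
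3. J. W. S. Cassels, On the representation of rational functions as sums of squares, Acta Arith. 9 (1964), 79-82.
4. A. K. Chandra, S. Fortune, R. Lipton, Unbounded fan-in circuits and associative functions, J. Comput. System Sci. 30 (1985), 222-234.
5. G.-S. Cheon, B. L. Shader, Sparse orthogonal matrices and the Haar wavelet, Discrete Appl. Math. 101 (2000), 63-76.
6. D. Dolev, C. Dwork, N. Pippenger, A. Wigderson, Superconcentrators, generalizers and generalized connectors with limited depth, Proc. 15th ACM Symposium on Theory of Computing, 1983, 42-51.
7. J. H. Elton, A. B. Gardner, Householder meets Student, arXiv:2206.05585, 2022.
8. O. Endler, Valuation Theory, Springer, Berlin, 1972.
9. P. Erdős, R. Rado, Intersection theorems for systems of sets, J. London Math. Soc. 35 (1960), 85-90.
10. W. M. Gentleman, Least squares computations by Givens transformations without square roots, J. Inst. Math. Appl. 12 (1973), 329-336.
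11. P. E. Gill, G. H. Golub, W. Murray, M. A. Saunders, Methods for modifying matrix factorizations, Mathematics of Computation 28 (1974), 505-535.
12. D. Goldfarb, A. Idnani, A numerically stable dual method for solving strictly convex quadratic programs, Math. Programming 27 (1983), 1-33.
13. A. S. Householder, Unitary triangularization of a nonsymmetric matrix, J. ACM 5 (1958), 339-342.
14. T. Y. Lam, Introduction to Quadratic Forms over Fields, Amer. Math. Soc., Providence, 2005.
15. P. Pudlák, Communication in bounded depth circuits, Combinatorica 14 (1994), 203-216.
16. R. Raz, A. Shpilka, Lower bounds for matrix product in bounded depth circuits with arbitrary gates, SIAM J. Comput. 32 (2003), 488-513.
17. T. Schmelzer, M. Stoll, Goldfarb-Idnani revisited: invariants, certificates, and the limits of guessing, arXiv:2608.30933, 2026 (an implementation of the method of [12]).
18. J.-P. Serre, A Course in Arithmetic, Springer, New York, 1973.
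19. L. G. Valiant, Graph-theoretic arguments in low-level complexity, Lecture Notes in Computer Science 53, Springer, 1977, 162-176.
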